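# Biasing turns concentration into a spectral gap: dimension-free importance sampling for semiconvex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metastability of overdamped Langevin dynamics is commonly treated by adding a biasing potential and reweighting the trajectory. We study what a single biasing potential can guarantee for all observables at once. Suppose that the Hessian of the potential is bounded below by $-\kappa$, and that Lipschitz observables concentrate exponentially at scale $K$. We prove that, on $\mathbb R^d$ or a flat quotient of it, there is a smooth bias with importance weights at most $2$ and relaxation time at most $CK^2(1+\kappa K^2)$, where $C$ is universal. No smallness of $\kappa K^2$ is required, and the unbiased dynamics may have no spectral gap. The same bias controls the asymptotic variance of every square-integrable observable. We show that the bound is attained, up to a universal constant, on suitable high-dimensional flat tori. Without any assumption on the Hessian, we obtain the bound $C\sqrt d\,K^2$. The results concern the existence of the bias, and not the cost of computing it.

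## 1 Introduction

### 1.1 Context

Let $\mathbb D=\mathbb R^d/L$, where $L$ is a discrete subgroup of $\mathbb R^d$. This covers $\mathbb R^d$ itself and periodic boundary conditions with an arbitrary cell. We wish to compute averages $\mu(f)$ with respect to a probability measure $\mu\propto e^{-V}$ on $\mathbb D$. A *biasing potential* is a smooth function $U$ such that $e^{-V-U}$ is integrable. The associated dynamics and estimator are

$$
dX_t=-\nabla(V+U)(X_t)\,dt+\sqrt2\,dW_t,\qquad
\mu_U^T(f)=\frac{\int_0^T(fe^U)(X_t)\,dt}{\int_0^Te^{U(X_t)}\,dt}. \tag{1}
$$

The invariant probability measure is $\mu_U\propto e^{-V-U}$, and the importance weight is $w_U=d\mu/d\mu_U$. The relaxation time is the Poincaré constant $C_P(\mu_U)$, that is, the best constant in

$$
\operatorname{Var}_{\mu_U}(\varphi)\le C_P(\mu_U)\int|\nabla\varphi|^2\,d\mu_U,\qquad \varphi\in C_c^\infty(\mathbb D).
$$

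Chak, Lelièvre, Stoltz and Vaes [7] minimize the asymptotic variance $\sigma_f^2[U]$ of (1) with respect to $U$. They find that a bias tailored to one observable is singular on the torus, and that it tends to cut the domain into pieces. They therefore turn to finite classes of observables. We take this second problem to its limit. How well can one bias serve *all* observables, and which property of $\mu$ decides this in high dimension?

Concentration of measure provides an obstruction. Let $K=K(\mu)$ be the smallest constant such that

$$
\int e^{|\varphi-\mu(\varphi)|/K}\,d\mu\le2\qquad\text{for all 1-Lipschitz }\varphi. \tag{2}
$$

By the theorem of Gromov and Milman [11], a Poincaré inequality implies exponential concentration. Hence every bias with $w_U\le2$ has $C_P(\mu_U)\ge cK^2$.

Without biasing, converses of this theorem need strong hypotheses. E. Milman proved a dimension-free converse for convex $V$ [20]. He also treated potentials with $\nabla^2V\ge-\kappa$, provided that Lipschitz functions have tails $e^{-\alpha r^2}$ with $\alpha>\kappa/2$ [21]. Semigroup proofs were given by Ledoux [15]. The threshold $\kappa/2$ goes back to Wang [24] and is optimal for the logarithmic Sobolev inequality [8]. Another converse assumes concentration for all tensor powers of $\mu$ [10]. Under (2) and a Hessian bound alone, there need not be a spectral gap (Example 10).

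Related optimization problems have been studied for the diffusion coefficient [9, 16], and for biasing potentials by optimal control [12]. The closest methods come from the fastest mixing Markov chain problem on graphs [6, 23]. There, the optimal gap is related to vertex expansion [22], with a loss that is logarithmic in the degree [13]. We borrow from these works the vector-valued dual problem and its analysis by Gaussian projection, which is used in [13, 18].

**Assumption 1.** The potential $V$ is smooth, $e^{-V}$ is integrable and $K<\infty$. We fix $\kappa\in[0,\infty]$ such that $\nabla^2V\ge-\kappa$, where $\kappa=\infty$ means that no bound is assumed.

This assumption holds throughout. The letters $c,C$ denote positive universal constants that may change from line to line.

### 1.2 Our contributions

- We prove that, for every $\delta\in(0,1]$, there is a biasing potential such that
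$$
w_U\le1+\delta,\qquad C_P(\mu_U)\le\frac C\delta\,K^2\min\{1+\kappa K^2,\ \sqrt d\}
$$
(Theorem 8). For semiconvex potentials, the best relaxation time with $w_U\le 2$ therefore lies between $cK^2$ and $CK^2(1+\kappa K^2)$. Neither the dimension nor the number of metastable states appears, and no reaction coordinate is assumed.

- We prove that $K^2(1+\kappa K^2)$ is the right order in the class of flat tori, for all finite $\kappa$ and $K$ (Theorem 15). The lower bound on the asymptotic variance holds for all biasing potentials, whatever their weights.

- On compact tori, we compare tailored and universal biases. If every observable can be estimated with normalized asymptotic variance $s$ using its own bias, then one bias achieves $Cs(1+\kappa s)$ for all observables (Theorem 6). This is also sharp in the class of flat tori.

**Plan of the paper.** Section 2 contains background material. Section 3 proves the main estimate, and Section 4 deduces the existence of the bias. The matching example is constructed in Section 5. Section 6 lists open questions, and Appendix A contains two auxiliary results.

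## 2 Background: asymptotic variance and concentration

### 2.1 Asymptotic variance

By [7, Section 3.2], the asymptotic variance is $2\int|\nabla\psi|^2d\mu_U$, where $\psi$ solves the Poisson equation whose weak form is $\int\nabla\psi\cdot\nabla\varphi\,d\mu_U=\operatorname{Cov}_\mu(f,\varphi)$. Equivalently,

$$
\sigma_f^2[U]=2\sup_{\varphi}\frac{\operatorname{Cov}_\mu(f,\varphi)^2}{\int|\nabla\varphi|^2\,d\mu_U}, \tag{3}
$$

the supremum being over nonconstant $\varphi\in C_c^\infty(\mathbb D)$. We use (3) as the definition for all biasing potentials and all $f\in L^2(\mu)$.

For $\Phi\colon\mathbb D\to\mathbb R^J$, write $\|\nabla\Phi\|^2=\sum_j|\nabla\Phi_j|^2$ and $\operatorname{Var}_\mu(\Phi)=\sum_j\operatorname{Var}_\mu(\Phi_j)$. Define

$$
S=\sup_{\varphi\ 1\text{-Lipschitz}}\operatorname{Var}_\mu(\varphi),\qquad
\Lambda=\sup_{\|\nabla\Phi\|\le1}\operatorname{Var}_\mu(\Phi).
$$

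The second supremum is over all $J\geq 1$ and all bounded smooth $\Phi$. The number $S$ is known as the spread constant [1], and (2) gives $S\le2K^2$.

**Lemma 2.** *Let $U$ be a biasing potential.*

1. *If $w_U\le2$, then $\sigma_f^2[U]\le4C_P(\mu_U)\operatorname{Var}_\mu(f)$ for all $f\in L^2(\mu)$.*
2. *If $\mathbb D$ is compact, then $\sup_f\sigma_f^2[U]/\operatorname{Var}_\mu(f)\ge2\Lambda$, the supremum being over smooth nonconstant $f$.*

*Proof.* The first item follows from (3), the Cauchy–Schwarz inequality and $\operatorname{Var}_\mu\le2\operatorname{Var}_{\mu_U}$.

For the second, let $\|\nabla\Phi\|\le1$ and discard the constant components of $\Phi$. Since $\sum_j\int|\nabla\Phi_j|^2d\mu_U\le1$, there is $j$ such that $\operatorname{Var}_\mu(\Phi_j)\ge\operatorname{Var}_\mu(\Phi)\int|\nabla\Phi_j|^2d\mu_U$. Take $f=\varphi=\Phi_j$ in (3). ∎

### 2.2 Semigroup estimates and duality

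Let $P_t$ be the semigroup of the unbiased dynamics. If $\kappa<\infty$, then

$$
|\nabla P_t\varphi|\le e^{\kappa t}P_t|\nabla\varphi|,\qquad
P_tg(y)\le\log P_t(e^g)(x)+\frac{\kappa\operatorname{dist}(x,y)^2}{2(1-e^{-2\kappa t})} \tag{4}
$$

for $\varphi\in C_b^1$ and bounded measurable $g\ge0$. For $\kappa=0$, the last term is understood as a limit. These are the Bakry–Émery gradient bound and the log-Harnack inequality. See [4] and [25, Theorem 1.1 and (6.1)].

We also use the following *separation principle*. Let $M$ be a compact Hausdorff space, and let $\mathcal Q\subset C(M)$ be a convex cone such that $\max q\ge0$ for all $q\in\mathcal Q$. Then there is a probability measure $\eta$ on $M$ with $\eta(q)\ge0$ for all $q\in\mathcal Q$. This is the Hahn–Banach theorem, applied to $\mathcal Q$ and the open cone of negative functions.

## 3 From one observable to all observables

The aim of this section is to bound $\Lambda$ in terms of $S$. We first treat maps that have been smoothed by a Markov kernel.

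**Lemma 3 (Variance after smoothing).** *Let $t>0$, and let $P$ be a Markov kernel on $\mathbb D$ that maps $C_b^1$ into $C^1$. Suppose that*

$$
|\nabla P\varphi|^2\le3P|\nabla\varphi|^2,\qquad
Pg(y)\le\log P(e^g)(x)+\frac{\operatorname{dist}(x,y)^2}{2t} \tag{5}
$$

*for all $\varphi\in C_b^1$ and all bounded measurable $g\ge0$. Then every bounded smooth $\Phi$ with $\|\nabla\Phi\|\le1$ satisfies*

$$
\operatorname{Var}_\mu(P\Phi)\le CS\,(1+S/t).
$$

*Proof.* Let $G$ be a standard Gaussian vector in $\mathbb R^J$, and set

$$
\Psi=P\Phi,\qquad\psi_G=G\cdot\Psi,\qquad g_G=\tfrac14|\nabla(G\cdot\Phi)|^2.
$$

**Step 1. Good points.** For fixed $x$, the variable $4g_G(x)$ has the law of $\sum_i\lambda_iG_i^2$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. By convexity, $\mathbb Ee^{g_G(x)}\le\mathbb Ee^{G_1^2/4}=\sqrt2$. Let

$$
B_G=\{x:P(e^{g_G})(x)\le e^4\}.
$$

Markov's inequality gives $\mathbb P(x\notin B_G)\le\sqrt2e^{-4}\le1/16$ for every $x$.

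Put $r=8\sqrt S$. If $x\in B_G$, then (5) gives, for *every* $y$ within distance $r$ of $x$,

$$
|\nabla\psi_G(y)|^2\le12\,Pg_G(y)\le48\,(1+8S/t).
$$

Integrating along a segment, we obtain for all such $y$

$$
|\psi_G(y)-\psi_G(x)|\le\omega:=r\sqrt{48(1+8S/t)}. \tag{6}
$$

**Step 2. Concentration of the projection.** Suppose that $\mu(A)\ge1/2$, and let $p=\mu(\operatorname{dist}(\cdot,A)\ge r)$. The variance of $\operatorname{dist}(\cdot,A)$ is at least $pr^2/2$, so $p\le2S/r^2=1/32$.

Apply this to the sets $\{\psi_G\le m_G\}$ and $\{\psi_G\ge m_G\}$, where $m_G$ is a median of $\psi_G$. Together with (6), this gives

$$
\mu(|\psi_G-m_G|>\omega)\le\mu(B_G^c)+1/16.
$$

If $Y,Y'$ have law $\mu$ and $G,Y,Y'$ are independent, it follows that

$$
\mathbb P\bigl(|G\cdot(\Psi(Y)-\Psi(Y'))|>2\omega\bigr)\le1/4.
$$

**Step 3. Return to the vector.** Since $\mathbb P(|G_1|>2/3)\ge1/2$, conditioning on $(Y,Y')$ yields $\mathbb P(|\Psi(Y)-\Psi(Y')|>3\omega)\le1/2$. There is therefore $a\in\mathbb R^J$ such that the function $u=(|\Psi-a|-3\omega)_+$ vanishes on a set of measure at least $1/2$.

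The first inequality in (5) shows that $u$ is $\sqrt3$-Lipschitz. Hence $\mu(u^2)\le2\operatorname{Var}_\mu(u)\le6S$, and

$$
\operatorname{Var}_\mu(\Psi)\le\int|\Psi-a|^2d\mu\le18\omega^2+12S. \qquad ∎
$$

**Remark 4.** Comparing the kernels at two points at distance $r$ usually costs a factor $e^{Cr^2/t}$. Here the squared gradient of the random projection has a bounded exponential moment at every point of $\mathbb D$. Only the logarithm of that factor is therefore lost.

**Proposition 5.** *It holds that $\Lambda\le CS\min\{1+\kappa S,\sqrt d\}$.*

*Proof.* Let $\Phi$ be bounded and smooth, with $\|\nabla\Phi\|\le1$. Suppose first that $\kappa<\infty$, and take $t=S/(2+2\kappa S)$. Since $2\kappa t\le1$, (4) implies (5) for $P=P_t$. The spectral theorem and the inequality $1-e^{-2t\lambda}\le2t\lambda$ give

$$
\operatorname{Var}_\mu(\Phi)-\operatorname{Var}_\mu(P_t\Phi)\le2t\int\|\nabla\Phi\|^2d\mu\le S.
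$$

Lemma 3 then yields $\operatorname{Var}_\mu(\Phi)\le CS(1+\kappa S)$.

For the other bound, let $P$ be convolution with $\mathcal N(0,tI_d)$, where $t=S/\sqrt d$. The first inequality in (5) is immediate. The second is the entropy inequality, because the relative entropy of $\mathcal N(y,tI_d)$ with respect to $\mathcal N(x,tI_d)$ is $|x-y|^2/(2t)$. Since $|\Phi-P\Phi|\le\sqrt{td}$, we obtain

$$
\operatorname{Var}_\mu(\Phi)\le2td+CS(1+S/t)\le C\sqrt d\,S. \qquad ∎
$$

We can now compare tailored and universal biases. With $f$ ranging over smooth nonconstant observables, define

$$
\underline s=\sup_f\inf_U\frac{\sigma_f^2[U]}{\operatorname{Var}_\mu(f)},\qquad
\overline s=\inf_U\sup_f\frac{\sigma_f^2[U]}{\operatorname{Var}_\mu(f)}.
$$

**Theorem 6 (One bias for all observables).** *If $\mathbb D$ is compact, then*

$$
\underline s\le\overline s\le C\,\underline s\,\min\{1+\kappa\underline s,\sqrt d\}.
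$$

*Proof.* The first inequality is clear. By Lemma 17, $\underline s=2S$. In view of Proposition 5, it remains to show that $\overline s\le8\Lambda$.

The functions $\Lambda\|\nabla\Phi\|^2-\operatorname{Var}_\mu(\Phi)$ form a convex cone, since maps can be rescaled and concatenated. Each of them has a nonnegative maximum, by the definition of $\Lambda$. The separation principle gives a probability measure $\eta$ such that $\operatorname{Var}_\mu(\varphi)\le\Lambda\int|\nabla\varphi|^2d\eta$ for all smooth $\varphi$.

Let $\gamma=\mathcal N(0,\varepsilon I_d)$, with $\varepsilon\le\Lambda$ so small that $\mu\le2\mu*\gamma$. The law of total variance and the Gaussian Poincaré inequality give

$$
\operatorname{Var}_\mu(\varphi)\le2\operatorname{Var}_{\mu*\gamma}(\varphi)
\le2\varepsilon\int|\nabla\varphi|^2d(\mu*\gamma)+2\Lambda\int|\nabla\varphi|^2d(\eta*\gamma).
$$

Choose $U$ so that $\mu_U=\frac12(\mu+\eta)*\gamma$, and apply (3). ∎

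## 4 A biasing potential with a spectral gap

A spectral gap requires control of the variance under the biased measure itself. This variance is not linear in the unknown measure. We restore linearity by centering test functions under $\mu$.

**Lemma 7.** *Let $\delta\in(0,1]$ and $A=16\max\{K^2,\Lambda\}/\delta$. There is a probability measure $\nu\ge\mu/(1+\delta)$ with $C_P(\nu)\le A$.*

*Proof.* Consider smooth maps $\Phi$ that are constant outside a compact set and satisfy $\mu(\Phi)=0$. The functions

$$
q_\Phi=\delta\bigl(A\|\nabla\Phi\|^2-|\Phi|^2\bigr)-\mu(|\Phi|^2)
$$

form a convex cone. We claim that $\sup q_\Phi\ge0$ for every such $\Phi$.

Suppose otherwise, and normalize so that $\mu(|\Phi|^2)=1$. With $h=1+\delta|\Phi|^2$, we then have

$$
\delta A\|\nabla\Phi\|^2\le h. \tag{7}
$$

It follows that $|\nabla\log h|\le2/\sqrt A$, so $2\log h$ is Lipschitz with constant $\sqrt\delta/K$. Write $2\log h=\mu(2\log h)+\sqrt\delta\,Y$. Then $\mu(Y)=0$, and $\mu(e^{|Y|})\le2$ by (2). Expanding the exponential gives $\mu(e^{\sqrt\delta Y})\le1+\delta$.

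Since $\mu(h)=1+\delta$, Jensen's inequality now yields $\mu(h^2)\le(1+\delta)^3$. Consequently,

$$
\int h|\Phi|^2d\mu=\delta^{-1}\mu(h^2-h)\le(1+\delta)(2+\delta)\le6.
$$

Set $\widetilde\Phi=\Phi/\sqrt h$. The differential of $v\mapsto v/\sqrt{1+\delta|v|^2}$ has operator norm at most $(1+\delta|v|^2)^{-1/2}$. By (7), $\|\nabla\widetilde\Phi\|^2\le1/(\delta A)$, and so $\operatorname{Var}_\mu(\widetilde\Phi)\le1/16$. Jensen's inequality for the probability measure $|\Phi|^2\mu$ gives

$$
\frac1{\sqrt6}\le\int h^{-1/2}|\Phi|^2d\mu=\int\Phi\cdot\widetilde\Phi\,d\mu\le\operatorname{Var}_\mu(\widetilde\Phi)^{1/2}\le\frac14.
$$

This contradiction proves the claim.

Apply the separation principle on $\mathbb D$, or on its one-point compactification if $\mathbb D$ is not compact. We obtain a probability measure $\eta$ such that

$$
\int|\varphi-\mu(\varphi)|^2\,d(\mu+\delta\eta)\le A\delta\int|\nabla\varphi|^2d\eta,\qquad\varphi\in C_c^\infty(\mathbb D).
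$$

Removing the mass of $\eta$ at infinity does not increase the left-hand side, and it leaves the right-hand side unchanged. We take for $\nu$ the normalization of $\mu+\delta\eta|_{\mathbb D}$. ∎

**Theorem 8 (Spectral gap by biasing).** *Under Assumption 1, let*

$$
\Theta=K^2\min\{1+\kappa K^2,\sqrt d\}.
$$

*For every $\delta\in(0,1]$, there is a smooth biasing potential $U$ such that*

$$
w_U\le1+\delta,\qquad C_P(\mu_U)\le\frac{C\Theta}\delta,\qquad
\sigma_f^2[U]\le\frac{C\Theta}\delta\operatorname{Var}_\mu(f)\quad\text{for all }f\in L^2(\mu).
$$

*Proof.* Proposition 5 and $S\le2K^2$ give $\max\{K^2,\Lambda\}\le C\Theta$. Apply Lemma 7 with $\delta/7$ in place of $\delta$, and regularize the resulting measure by Lemma 16. Since $(1+\delta/7)^3\le1+\delta$, we obtain a probability measure $\widetilde\nu\ge\mu/(1+\delta)$ with a smooth density and $C_P(\widetilde\nu)\le C\Theta/\delta$. Set $U=\log(d\mu/d\widetilde\nu)$ and use Lemma 2. ∎

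For semiconvex potentials, the biasing force can also be bounded independently of the dimension.

**Proposition 9 (Size of the biasing force).** *If $\kappa<\infty$, the potential in Theorem 8 can be chosen so that, in addition,*

$$
\int|\nabla U|^2d\mu_U\le CK^{-2}(1+\kappa K^2)^3.
$$

*Proof.* Let $\nu$ be the biased measure given by Theorem 8. Put $t=K^2/(2+2\kappa K^2)$, and redefine $U$ by $\mu_U=\nu P_{2t}$. This measure has a smooth density by parabolic regularity. It dominates $\mu/(1+\delta)$ because $\mu$ is invariant.

By [3, Theorem 4.7.2], the kernels $P_{2t}(x,\cdot)$ have Poincaré constant at most $(e^{4\kappa t}-1)/\kappa\le Ct$. The law of total variance and (4) then give $C_P(\mu_U)\le Ct+e^2C_P(\nu)$. The conclusions of Theorem 8 are thus preserved.

Write $\operatorname{Ent}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Since $2\kappa t\le1$,

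$$
\int|\nabla U|^2d\mu_U\le\frac2t\operatorname{Ent}(\nu P_t\,|\,\mu)
\le\frac{W_2(\nu,\mu)^2}{t^2}
\le\frac{2C_P(\nu)}{t^2}\operatorname{Var}_\nu\Bigl(\frac{d\mu}{d\nu}\Bigr).
$$

The three steps are the integrated reverse local logarithmic Sobolev inequality [3, Theorem 5.5.2], the entropy–cost inequality [4; 25, Section 6], and the transportation–variance inequality [17]. The last variance is at most $\delta$, which concludes the proof. ∎

**Example 10.** The bias cannot be omitted, however small $\kappa>0$ is. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)>0$ and $|\chi''|\le1$. On $\mathbb R$, consider

$$
V(x)=\sqrt{1+x^2}+\kappa\sum_{k\ge2}k^2\chi\bigl((x-k^3)/k\bigr).
$$

Then $V''\ge-\kappa$, and $K<\infty$ because $V(x)\ge|x|$. Take a test function that increases from $0$ to $1$ on $[k^3,k^3+1]$. The ratio of its variance to its Dirichlet energy is at least $c\,e^{\kappa\chi(0)k^2/2-Ck}$ for large $k$. Hence $C_P(\mu)=\infty$.

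## 5 Optimality of the bound

For each large integer $n$, we construct a potential on a flat torus with bounded Hessian, $K^2\le C\sqrt n$ and $\Lambda\ge cn$. The strategy is the following.

- We place potential wells at the vertices of a graph with large girth and relaxation time at most $Cn$.
- Wells at graph distance $k$ are at distance at most $\sqrt k$ on the torus. Concentration at graph distance $\sqrt n$ then gives $K\le Cn^{1/4}$.
- The graph carries $n$ slow observables. Since it is locally a tree, they extend to a large neighborhood of the wells as a map with bounded differential of *rank at most two*. Such a map has bounded $\|\nabla\Phi\|$.

### 5.1 The wells

**Lemma 11.** *For all large $n$, there is a connected 14-regular graph $\mathcal G=(\mathcal V,E)$ with girth greater than $n$, with $N\le e^{Cn}$ vertices and with Laplacian spectral gap at least $1/(33n)$. Moreover, there is a map $F\colon\mathcal V\to\{0,1\}^n$ that changes at most one coordinate along each edge and sends the uniform measure to the uniform measure.*

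*Proof.* The Ramanujan graphs of [19], with $p=13$, provide a connected 14-regular graph $\mathcal G_0$ with girth greater than $n$ and Laplacian gap at least $14-2\sqrt{13}>6$. Its number of vertices $N_0$ can be taken in $[8n,e^{Cn}]$.

A maximal matching of $\mathcal G_0$ has at least $7N_0/27$ edges. Divide it into $n$ color classes of size at least $N_0/(8n)$. The Laplacian of a matching has norm $2$, so the uncolored edges form a graph with gap at least $4$.

Let $\mathcal G$ be the cover of $\mathcal G_0$ with vertices $(u,\xi)$, $\xi\in\{0,1\}^n$, in which edges of color $i$ flip $\xi_i$ and uncolored edges preserve $\xi$. Its girth exceeds $n$. Set $F(u,\xi)=\xi$.

Let $\mathcal E(f)$ be the sum of the squared increments of $f$ over the edges of $\mathcal G$, so that $\mathcal E(f)\le28\|f\|_2^2$. Let $f$ have mean zero, and let $\bar f$ be its average over $u$ for fixed $\xi$. The uncolored edges give $\|f-\bar f\|_2^2\le\mathcal E(f)/4$. Hence

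$$
\mathcal E(\bar f)\le2\mathcal E(f)+56\|f-\bar f\|_2^2\le16\,\mathcal E(f).
$$

The Poincaré inequality on the discrete cube gives $\mathcal E(\bar f)\ge\|\bar f\|_2^2/(2n)$. Therefore $\|f\|_2^2\le33n\,\mathcal E(f)$. ∎

We now use the classical realization of an abelian cover of a graph in its edge space. Orient the edges of $\mathcal G$ and let $\partial\colon\mathbb R^E\to\mathbb R^{\mathcal V}$ be the boundary map. The *flow* of a simple path from $u$ to $u'$ is its signed indicator vector, which has boundary $\mathbf 1_{u'}-\mathbf 1_u$. Fix a vertex $o$ and a large integer $Q$, and define

$$
L=\{x\in\mathbb Z^E:\partial x\equiv0\bmod Q\},\qquad
\mathcal X=\{x\in\mathbb Z^E:\partial x\equiv\mathbf 1_u-\mathbf 1_o\bmod Q\text{ for some }u\}.
$$

Then $\mathbb D=\mathbb R^E/L$ is a compact flat torus. The map $\pi\colon x\mapsto u$ identifies $\mathcal X/L$ with $\mathcal V$.

**Lemma 12.** *There is a universal $\beta\ge8$ such that, if $Q$ is large enough, the following hold for all $x\in\mathcal X$.*

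1. *Every $v\in\mathcal X-x$ with $|v|^2\le n/4$ is the flow of a simple path of length at most $n/4$ from $\pi(x)$ to $\pi(x+v)$.*
2. $\sum_{v\in\mathcal X-x,\ v\ne0}e^{-\beta|v|^2/16}\le1/10$.

*Proof.* For $v\in\mathcal X-x$, we have $\partial v\equiv\mathbf 1_{\pi(x+v)}-\mathbf 1_{\pi(x)}$ modulo $Q$. If this congruence is not an equality, then $|v|\ge(Q-1)/14$. For fixed $\beta$ and large $Q$, such vectors satisfy $|v|^2>n$ and contribute at most $1/20$ to the sum.

Otherwise, $v$ is the sum of the flows of a simple path starting at $\pi(x)$, possibly empty, and of simple cycles. Their total length is $\|v\|_1\le|v|^2$. Every cycle is longer than $n$, which proves the first item.

There are at most $14^\ell$ such paths of length $\ell$, and at most $N14^\ell$ cycles of length $\ell$. With $\tau=14e^{-\beta/16}$, these vectors, including $v=0$, therefore contribute at most

$$
\frac1{1-\tau}\sum_{k\ge0}\Bigl(\frac{N\tau^n}{1-\tau}\Bigr)^k.
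$$

Since $N\le e^{Cn}$, this is at most $21/20$ for a large universal $\beta$. ∎

### 5.2 The potential

We regularize the squared distance to $\mathcal X$ in the manner of Lasry and Lions [14]. Consider the convex function $h(q)=\max_{x\in\mathcal X}(2q\cdot x-|x|^2)=|q|^2-\operatorname{dist}(q,\mathcal X)^2$, and define

$$
\begin{aligned}
V_0(y)&=\beta\max_q\Bigl\{\tfrac78\operatorname{dist}(q,\mathcal X)^2-7|q-y|^2\Bigr\}\\
&=\beta|y|^2-\frac\beta8\min_q\bigl\{7h(q)+|7q-8y|^2\bigr\}.
\end{aligned} \tag{8}
$$

The first expression shows that $V_0$ is $L$-periodic and that $V_0+7\beta|y|^2$ is convex. The second shows that $V_0-\beta|y|^2$ is concave. Let $V$ be a mollification of $V_0$ that is uniformly close to it, and let $\mu\propto e^{-V}$ on $\mathbb D$. Then

$$
-14\beta\le\nabla^2V\le2\beta. \tag{9}
$$

For $x\in\mathcal X$, define the *core*

$$
\mathcal C_x=\{x+\zeta:\ 4\zeta\cdot v\le|v|^2\text{ for all }v\in\mathcal X-x\}.
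$$

This is the Voronoi cell of $x$ shrunk by a factor of two. In particular, the cores are disjoint.

**Lemma 13.** *If $V$ is sufficiently close to $V_0$, then $\mu(\mathcal C_x)\ge4/(5N)$ for all $x$, and $K(\mu)\le Cn^{1/4}$.*

*Proof.* The inequality $\operatorname{dist}(q,\mathcal X)\le|q-x|$ in (8) gives

$$
V_0(y)\le\beta|y-x|^2\qquad\text{for all }x\in\mathcal X. \tag{10}
$$

For a lower bound, write $y=x+\zeta$ with $x\in\mathcal X$ nearest to $y$. Take $q=x+\frac87\zeta$ in (8), and let $x+v\in\mathcal X$ be nearest to $q$. Since $2\zeta\cdot v\le|v|^2$,

$$
V_0(y)/\beta\ge|\zeta|^2-2\zeta\cdot v+\tfrac78|v|^2\ge|\zeta-v/2|^2+\tfrac18|v|^2. \tag{11}
$$

Now let $\zeta$ be a Gaussian vector with density $e^{-\beta|\zeta|^2}/Z_\beta$. We have $\mathbb P(4\zeta\cdot v>|v|^2)\le e^{-\beta|v|^2/16}$. Thus (10) and Lemma 12 give $\int_{\mathcal C_x}e^{-V_0}\ge0.9Z_\beta$. By (11), every measurable $g\ge0$ on $\mathbb D$ satisfies

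$$
\int_{\mathbb D}ge^{-V_0}\le Z_\beta\sum_{x\in\mathcal X/L}\ \sum_{v\in\mathcal X-x}e^{-\beta|v|^2/8}\,\mathbb Eg(x+v/2+\zeta).
$$

In particular, $0.9NZ_\beta\le\int_{\mathbb D}e^{-V_0}\le1.1NZ_\beta$. For $V$ close enough to $V_0$, we obtain $\mu(\mathcal C_x)\ge4/(5N)$ and

$$
\mu(g)\le\frac2N\sum_{x\in\mathcal X/L}\ \sum_{v\in\mathcal X-x}e^{-\beta|v|^2/8}\,\mathbb Eg(x+v/2+\zeta). \tag{12}
$$

Let $\varphi$ be 1-Lipschitz on $\mathbb D$, and set $\bar\varphi(\pi(x))=\mathbb E\varphi(x+\zeta)$. The flow of a simple path of length $k$ has Euclidean norm $\sqrt k$. Hence

$$
|\bar\varphi(u)-\bar\varphi(u')|^2\le\operatorname{dist}_{\mathcal G}(u,u').
$$

We use the inequality of Alon and Milman [2]. In a 14-regular graph with gap $\lambda$, the proportion of vertices at distance more than $k$ from a set containing half of the vertices is at most $Ce^{-ck\sqrt\lambda}$. If $m$ is a median of $\bar\varphi$, the proportion of vertices with $|\bar\varphi-m|>r$ is therefore at most $Ce^{-cr^2/\sqrt n}$. It follows that

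$$
\frac1N\sum_u\exp\bigl(n^{-1/4}|\bar\varphi(u)-m|\bigr)\le C.
$$

Next, with $u=\pi(x)$,

$$
|\varphi(x+v/2+\zeta)-m|\le|v|/2+|\varphi(x+\zeta)-\bar\varphi(u)|+|\bar\varphi(u)-m|.
$$

By Gaussian concentration, the exponential of the middle term has expectation at most $C$. By Lemma 12, $\sum_ve^{|v|/2-\beta|v|^2/8}\le1.1$. Inserting these bounds in (12) gives $\int\exp(n^{-1/4}|\varphi-m|)\,d\mu\le C$. By Jensen's inequality, (2) then holds with $K=Cn^{1/4}$. ∎

### 5.3 The slow observables

**Lemma 14 (Extension of rank two).** *The measure $\mu$ satisfies $\Lambda\ge cn$.*

*Proof.* Put $r=\sqrt n/12$, $D(y)=\operatorname{dist}(y,\bigcup_x\mathcal C_x)$ and $\Omega=\{D<r\}$.

**Step 1. From a point to a measure on a tree.** Let $q(y)$ be the unique minimizer in (8). It is the value of a proximal map at $\frac87y$, so it is $\frac87$-Lipschitz. The map

$$
z(y)=8y-7q(y)
$$

is therefore 16-Lipschitz. The optimality condition states that $2z(y)$ is a subgradient of $h$ at $q(y)$. Equivalently, $z(y)$ is a convex combination of the points of $\mathcal X$ nearest to $q(y)$.

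If $y_0\in\mathcal C_x$, then $q_0=x+\frac87(y_0-x)$ satisfies $2(q_0-x)\cdot v\le\frac47|v|^2$ for all $v\in\mathcal X-x$. Thus $x$ is the only point of $\mathcal X$ nearest to $q_0$. The optimality condition gives $q(y_0)=q_0$ and $z(y_0)=x$.

Suppose that $|y-y_0|<r$, and let $x+v\in\mathcal X$ be nearest to $q(y)$. Then

$$
|v|^2\le2(q(y)-x)\cdot v\le\tfrac47|v|^2+\tfrac{16}7r|v|,
$$

so $|v|\le\frac{16}3r<\sqrt n/2$. By Lemma 12, $v$ is the flow of a path in the tree $\mathcal T$ formed by all paths of length at most $n/4$ from $\pi(x)$.

Represent $z(y)$ as a convex combination of these nearest points, and push the coefficients forward by $\pi$. We obtain a probability measure on the vertices of $\mathcal T$, namely

$$
m_y=\mathbf 1_{\pi(x)}+\partial(z(y)-x).
$$

The formula shows that $m_y$ is continuous in $y$ and independent of the representation. The construction shows that it is independent of the choice of $x$, and $L$-periodic in $y$. For an edge $e$ of $\mathcal T$, the mass on the side of $e$ that does not contain $\pi(x)$ is

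$$
\pm(z_e(y)-x_e), \tag{13}
$$

where the sign is given by the orientation of $e$. On $\mathcal C_x$, we have $m_y=\mathbf 1_{\pi(x)}$.

**Step 2. From the measure to a segment.** Call a path $u_0,\dots,u_\ell$ in $\mathcal T$ a *spine* if every component left after deleting its vertices has $m_y$-mass less than $2/5$.

A spine exists. Start from a vertex all of whose branches have mass at most $1/2$. At most two of these branches have mass at least $2/5$. Follow each of them as long as there is a sub-branch of mass at least $2/5$. Such a sub-branch is unique.

Define $\theta=0$ on $[0,\frac25]$, $\theta=1$ on $[\frac35,1]$, and $\theta(p)=\sin^2\bigl(\frac{5\pi}2(p-\frac25)\bigr)$ in between. This is a nondecreasing $C^1$ function, with

$$
\theta(1-p)=1-\theta(p),\qquad(\theta')^2\le C\,\theta(1-\theta). \tag{14}
$$

Let $p_k$ be the $m_y$-mass on the $u_k$ side of the edge $u_{k-1}u_k$. Define a probability measure $\widehat m$ on the spine by

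$$
\widehat m(\{u_k,\dots,u_\ell\})=\theta(p_k),\qquad1\le k\le\ell.
$$

Then $\widehat m(B)=\theta(m_y(B))$ whenever $B$ is a side of any edge of $\mathcal T$. This property determines $\widehat m$, and shows that it is carried by the subtree spanned by the support of $m_y$. That subtree does not depend on $\mathcal T$, because two vertices of $\mathcal G$ are joined by at most one simple path of length at most $n/2$. Hence $\widehat m$ depends only on $y$.

Identify the spine with the interval $[0,\ell]$. The expected minimum and maximum of two independent samples from $\widehat m$ are

$$
a=\sum_k\theta(p_k)^2,\qquad b=\sum_k\bigl(2\theta(p_k)-\theta(p_k)^2\bigr).
$$

As a subset of the metric graph, the segment $[a,b]$ depends only on $\widehat m$. Extend $F$ affinely along the edges, and define

$$
\Psi(y)=H(a,b):=\int_0^1F\bigl(a+s(b-a)\bigr)\,ds.
$$

This is a well-defined $L$-periodic map on $\Omega$. It satisfies $|\Psi|\le\sqrt n$, and $\Psi=F(\pi(x))$ on $\mathcal C_x$.

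**Step 3. The gradient.** Near a given $y\in\Omega$, we can use the same $x$ and the same spine. By (13), the vector $p=(p_k)$ is a 16-Lipschitz function of $y$. By (14),

$$
|\nabla_pa|^2+|\nabla_pb|^2\le C\sum_k\theta(p_k)(1-\theta(p_k))\le C(b-a).
$$

Thus $|\nabla_ya|+|\nabla_yb|\le C\sqrt{b-a}$ wherever $z$ is differentiable.

Along the spine, $F$ takes values in $[0,1]^n$ and is 1-Lipschitz for the $\ell^1$ norm. Hence $H$ is Lipschitz, and $|F(s)-F(s')|^2\le|s-s'|$. For $a<b$, the vectors

$$
\partial_aH=\frac{H-F(a)}{b-a},\qquad\partial_bH=\frac{F(b)-H}{b-a}
$$

therefore have norm at most $(b-a)^{-1/2}$. The chain rule gives

$$
\|\nabla\Psi\|\le|\partial_aH|\,|\nabla_ya|+|\partial_bH|\,|\nabla_yb|\le C.
$$

Where $a=b$ and $z$ is differentiable, the gradients of $a$ and $b$ vanish. So does the gradient of $\Psi$, since $H$ is Lipschitz. Thus $\Psi$ is locally Lipschitz, with $\|\nabla\Psi\|\le C$ almost everywhere on $\Omega$.

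**Step 4. Cutoff.** Set $\Phi=(1-D/r)\Psi$ on $\Omega$ and $\Phi=0$ elsewhere. This map is Lipschitz on $\mathbb D$, and $\|\nabla\Phi\|\le C+\sqrt n/r\le C$ almost everywhere. The uniform measure on $\{0,1\}^n$ has total variance $n/4$. By Lemma 13,

$$
\operatorname{Var}_\mu(\Phi)\ge\frac45\cdot\frac n4.
$$

Mollification preserves the gradient bound and changes the variance arbitrarily little. Hence $\Lambda\ge cn$. ∎

### 5.4 The lower bound

**Theorem 15 (Sharpness on flat tori).** *For every $\kappa\in[0,\infty)$ and $K_0>0$, there are a compact flat torus and a smooth potential $V$ on it such that $-\kappa\le\nabla^2V\le\kappa$, $K(\mu)\le K_0$ and*

$$
\inf_U\sup_f\frac{\sigma_f^2[U]}{\operatorname{Var}_\mu(f)}\ge cK_0^2(1+\kappa K_0^2).
$$

*For this potential, every bias with $w_U\le2$ satisfies $C_P(\mu_U)\ge cK_0^2(1+\kappa K_0^2)$. Moreover, $cK_0^2\le\underline s\le4K_0^2$, so that $\overline s\ge c\,\underline s(1+\kappa\underline s)$.*

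*Proof.* By Lemma 2, the first two assertions follow once we have arranged that $\Lambda\ge cK_0^2(1+\kappa K_0^2)$.

If $\kappa K_0^2$ is bounded by a universal constant, take $V=0$ on a circle of length $K_0$. Then $K(\mu)\le K_0$, and the isometric immersion of the circle in the plane gives $\Lambda\ge K_0^2/(4\pi^2)$.

Otherwise, dilate the example above by the factor $\lambda=\sqrt{14\beta/\kappa}$. By (9), the Hessian bounds hold. Lemmas 13 and 14 give $K(\mu)\le C_1\lambda n^{1/4}$ and $\Lambda\ge c\lambda^2n$, with $C_1$ universal. Choose $n=\lfloor(K_0/(C_1\lambda))^4\rfloor$, which is large because $\kappa K_0^2$ is large. Then $K(\mu)\le K_0$ and $\Lambda\ge c\kappa K_0^4$.

Finally, Lemma 17 gives $\underline s=2S\le4K_0^2$. Theorem 6 and the lower bound on $\overline s$ force $\underline s\ge cK_0^2$. ∎

## 6 Conclusions and perspectives for future works

For semiconvex potentials, concentration of Lipschitz observables determines the best relaxation time attainable with weights at most $2$, up to a factor $C(1+\kappa K^2)$. No smaller factor is valid on all flat tori.

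Three questions remain open. First, our example uses a non-cubic lattice, and we do not know whether the factor can be reduced on $\mathbb R^d$ or on the standard torus. Second, its dimension is exponential in $n$, so it does not show that the factor $\sqrt d$ is optimal. Third, the bias comes from a separation argument. Lemma 7 reduces its construction to a linear feasibility problem over measures, but we give no efficient method for solving that problem.

## A Technical auxiliary results

**Lemma 16 (Regularization).** *Let $\delta\in(0,1]$, and let $\nu\ge\mu/(1+\delta)$ be a probability measure with $C_P(\nu)\le A$. There is a probability measure $\widetilde\nu\ge\mu/(1+\delta)^3$ with a smooth density and $C_P(\widetilde\nu)\le5A$.*

*Proof.* Using a partition of unity with small coefficients, choose a smooth function $\varepsilon\colon\mathbb D\to(0,\sqrt A]$ such that $|\nabla\varepsilon|\le\delta/2$ and

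$$
e^{-V(x+\varepsilon(x)z)}\le(1+\delta)e^{-V(x)}\qquad\text{for }|z|\le1.
$$

For $|z|\le1$, the map $T_z(x)=x+\varepsilon(x)z$ is a diffeomorphism of $\mathbb D$ with Jacobian at most $1+\delta$. The image of $\mu$ under $T_z$ therefore dominates $\mu/(1+\delta)^2$.

Let $Y$ have law $\nu$. Let $\zeta$ be independent of $Y$, with density proportional to $\exp(-1/(1-|z|^2))$ on the unit ball. The law $\widetilde\nu$ of $T_\zeta(Y)$ dominates $\mu/(1+\delta)^3$. It has a smooth density, because $\varepsilon$ is bounded and locally bounded away from zero.

By the Brascamp–Lieb inequality, $\zeta$ has Poincaré constant at most $1/2$. For $\varphi\in C_c^\infty$, the function $\bar\varphi(x)=\mathbb E\varphi(T_\zeta(x))$ belongs to $C_c^\infty$ and satisfies $|\nabla\bar\varphi(x)|^2\le4\,\mathbb E|\nabla\varphi(T_\zeta(x))|^2$. The law of total variance gives $C_P(\widetilde\nu)\le A/2+4A$. ∎

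The next lemma is the duality between mass optimization and optimal transport of Bouchitté and Buttazzo [5], in our notation. We include the argument in order to account for the smoothness of $U$.

**Lemma 17.** *Suppose that $\mathbb D$ is compact and $f$ is smooth. Let $W_f=\sup_{|\nabla\varphi|\le1}\operatorname{Cov}_\mu(f,\varphi)$. Then $\inf_U\sigma_f^2[U]=2W_f^2$. In particular, $\underline s=2S$.*

*Proof.* The lower bound is immediate from (3). For the upper bound, the Hahn–Banach theorem gives a vector measure $j$ of total variation $W_f$ such that $\operatorname{Cov}_\mu(f,\varphi)=\int\nabla\varphi\cdot dj$ for all smooth $\varphi$.

Mollify $j$, and restore its divergence by adding the gradient of the solution of a Poisson equation. This correction tends to zero with the mollification parameter, because $(f-\mu(f))e^{-V}$ is smooth. We may thus assume that $j$ is smooth, with $\int|j|\le W_f+\varepsilon$.

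Take $\mu_U\propto\sqrt{|j|^2+\varepsilon^2}$. The Cauchy–Schwarz inequality in (3) gives $\sigma_f^2[U]\le2\bigl(\int\sqrt{|j|^2+\varepsilon^2}\bigr)^2$, and we let $\varepsilon\to0$. Finally, exchanging the suprema over $f$ and $\varphi$ gives $\sup_fW_f^2/\operatorname{Var}_\mu(f)=S$. ∎
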